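# GENERIC FRÉCHET-DIFFERENTIABILITY OF DISTANCE FUNCTIONS CAN FAIL FOR A GÂTEAUX-SMOOTH NORM ON HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ekeland and Lebourg proved that distance functions are generically Fréchet-differentiable when a Banach space and its dual are uniformly convex. A uniformly Gâteaux-differentiable norm on an Asplund space is now known to suffice. We show that uniformity cannot be dropped. Every Gâteaux-smooth norm on a space with a quotient isomorphic to $l^p$, $1<p<\infty$, is a limit of Gâteaux-smooth norms for which the distance to some proper closed set is Fréchet-differentiable only on a meagre part of its complement. This applies to all infinite-dimensional Hilbert spaces. The same failure occurs in a nonreflexive space with Fréchet-differentiable norm and separable, strictly convex dual. It cannot occur in a smooth reflexive space whose norm is Fréchet-differentiable or Kadec.

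**1. Distance functions.** Throughout, $V$ is a real Banach space. A norm is *smooth* if it is Gâteaux-differentiable away from the origin. A property holds *generically* on an open set if it holds on a dense $G_\delta$ subset. For a nonempty closed set $X\subset V$ we write

$$d_X(u)=\inf_{x\in X}\|u-x\|.\tag{1.1}$$

**DEFINITION 1.1.** A norm has *property* (D) iff, for every nonempty closed bounded $X$, the function $d_X$ is generically Fréchet-differentiable on $V\setminus X$.

Boundedness is immaterial here. On a given ball, $d_X$ does not change when $X$ is intersected with a much larger ball.

Ekeland and Lebourg [7, Corollary 3.15] obtain (D) when $V$ and $V^*$ are uniformly convex. It also holds for uniformly Gâteaux-differentiable norms on Asplund spaces; references are given at the end of §3. In the other direction there is an elementary obstruction.

**PROPOSITION 1.2.** *If a norm has property* (D), *its dual norm is strictly convex.*

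**PROOF.** Let $f\ne g$ be unit functionals with $\|f+g\|_*=2$. Take $A\subset\mathbb R$ such that both $A$ and its complement meet every interval in positive measure, and let $\psi$ be a primitive of $1_A$. A generic real number lies in arbitrarily short open intervals where the mean slope of $\psi$ exceeds $2/3$, and in others where it is below $1/3$. Hence $F=f+\psi\circ(g-f)$ is generically nondifferentiable.

The increment $F(u)-F(v)$ lies between $\langle f,u-v\rangle$ and $\langle g,u-v\rangle$. Thus $F$ is 1-lipschitzian, and it decreases at a rate close to 1 in the direction $-x$ if $\|x\|=1$ and $\langle f+g,x\rangle$ is close to 2. So $F=d_X$ outside $X=\{F\le0\}$. $\square$

In finite dimension there is no other obstruction, since smooth norms are then uniformly smooth. In a reflexive space, strict convexity of the dual just means that the norm is smooth. We shall see that this does not imply (D).

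**DEFINITION 1.3.** A function $F$ is *bent* at $u$ iff

$$\limsup_{v\to0}\frac{F(u+v)+F(u-v)-2F(u)}{\|v\|}>0.\tag{1.2}$$

At such a point $F$ is not Fréchet-differentiable. Indeed, for small $\epsilon$, the function $-F$ is not even locally $\epsilon$-supported there in the sense of [7]. Our main results follow; they are proved in §3.

**THEOREM 1.4.** *Let $V$ have a smooth norm $\|\cdot\|$ and a quotient isomorphic to $l^p$ for some $1<p<\infty$. Let $0<\alpha<1/2$. There are a smooth norm $N$ with*

$$(1-\alpha)\|v\|\le N(v)\le(1+\alpha)\|v\|\tag{1.3}$$

*and a closed set $X$, $\emptyset\neq X\ne V$, such that the $N$-distance to $X$ is generically bent on $V\setminus X$. In particular, $N$ fails* (D).

The theorem covers all infinite-dimensional Hilbert spaces and $L^p$ spaces, $1<p<\infty$. In Hilbert space, the new ball differs from a round one only on two small antipodal caps.

**THEOREM 1.5.** *The space $c_0(l^2)$ has an equivalent Fréchet-differentiable norm with strictly convex dual, and a closed set $X$, neither empty nor the whole space, such that $d_X$ is generically bent outside $X$.*

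**2. A pointwise infimum on a sequence space.** Fix conjugate exponents $1<p,q<\infty$. Let $E=l^p$ and $E^*=l^q$ be indexed by $0,1,2,\dots$, with unit vectors $e_k$. For any sequence $x$, put $\hat x=(x_1,x_2,\dots)$. This section proves the following statement.

**PROPOSITION 2.1.** *Given $0<\delta<1$, there are a continuous norm $n$ on $E$ and a function $F:E\to\mathbb R$ such that:*

(2.1) $|x_0|\le n(x)\le|x_0|+\delta\|\hat x\|_p$, *and $n$ is Gâteaux-differentiable wherever $x_0\ne0$;*

(2.2) $|u_0|-\delta\le F(u)\le|u_0|$ *and* $|F(u)-F(v)|\le n(u-v)$;

(2.3) *if $F(u)>1$, then* $F(u)-1=\inf\{n(x)\mid \|\hat x\|_p\le\delta|x_0|,\ F(u-x)\le1\}$;

(2.4) *$F$ is generically bent on $\{F>1\}$.*

We shall insert sharp bends near a dense sequence of points, each along a new coordinate. Every bend adds a sizeable component to the slope of $F$, and slopes must stay bounded. Before a new bend is inserted, the old components must therefore be removed locally. They will be transferred, in many small instalments, to auxiliary coordinates.

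Choose $0<\epsilon<1/4$ with $(3\epsilon)^{1/q}<\delta$ and $2(3\epsilon)^{1/p}<\delta$. Each index $k\ge1$ will be declared either a *leader*, or a *follower* of some leader $j(k)<k$. It will receive a weight $w_k>0$, the weights being nonincreasing, with $w_k^{1/2}\le2^{-k}\epsilon$. A follower also receives a number $\eta_k>0$. For followers $k$, leaders $j$ and $f\in E^*$, set

$$\beta_k=w_{j(k)}^{1/2}\eta_k^{-1/p},\qquad m_k(f)=|f_k|/\beta_k,\qquad \sigma_j(f)=|f_j|+\sum_{j(k)=j}m_k(f).\tag{2.5}$$

Define

$$\Phi(f)=f_0^2+\sum_{\text{leaders}}w_j\sigma_j(f)^2+\sum_{\text{followers}}w_km_k(f)^2\in[0,+\infty],\tag{2.6}$$

$$D=\{f\mid\Phi(f)\le1,\ \|\hat f\|_q\le\delta\},\qquad n(x)=\max_{f\in D}\langle f,x\rangle.\tag{2.7}$$

The function $\Phi$ is convex and weakly lower semicontinuous, so $D$ is convex and weakly compact. The set $D$ contains a nonzero multiple of each $e_k$. It is stable under changing signs and decreasing moduli of coordinates. Hence $n$ is a norm, and $n(x)$ is a nondecreasing function of the $|x_k|$.

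We say that $f$ *norms* $x$ if $f\in D$ and $\langle f,x\rangle=n(x)$. If moreover $x\ne0$ and $\|\hat f\|_q<\delta$, then $\Phi(f)=1$.

**LEMMA 2.2.** *For any choice of the data, a point with $x_0\ne0$ is normed by exactly one functional, and* (2.1) *holds.*

**PROOF.** The inequalities follow from $\pm e_0\in D$ and (2.7).

The function $\Phi$ is strictly convex where finite. Indeed, suppose it is affine on a segment. Then so is each term of (2.6). Therefore $f_0$ and all follower coordinates are constant on the segment. The remaining terms have the form $w_j(|f_j|+c_j)^2$ with $c_j\ge0$, so the leader coordinates are constant too.

If two functionals normed $x$, their midpoint would norm $x$ and satisfy $\Phi<1$. Adding a small positive multiple of $x_0e_0$ would keep it in $D$ and increase its value at $x$, which is impossible. Thus $n$ has a single subgradient at $x$. $\square$

In what follows, $J$ denotes a finite set of indices containing 0 and the leader of each of its followers. We write $E_J$ for the sequences supported by $J$, in either space, and $P_J$ for the coordinate projection. The restriction of $n$ to $E_J$ depends only on the data attached to $J$, and $P_Jf$ norms $x\in E_J$ whenever $f$ does. We may therefore choose the data one index at a time.

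For leaders $j$ and followers $k$, put

$$z_j(f)=w_j\sigma_j(f),\qquad z_k(f)=\big(w_{j(k)}\sigma_{j(k)}(f)+w_km_k(f)\big)/\beta_k.\tag{2.8}$$

**LEMMA 2.3.** *Let $f,x\in E_J$ and $r>0$, with $\Phi(f)=1$ and $\|\hat f\|_q<\delta$. Then $n(x)=\langle f,x\rangle=r$ iff*

$$x_0=rf_0,\qquad |x_l|\le rz_l(f),\qquad x_lf_l=rz_l(f)|f_l|\qquad(l\in J,\ l\neq0).\tag{2.9}$$

**PROOF.** The second constraint in (2.7) is inactive at $f$. So $f$ maximizes $x$ on $D\cap E_J$ iff it does so on $\{\Phi\le1\}\cap E_J$. This means that $x$ is a nonnegative multiple of a subgradient of $\Phi|_{E_J}$ at $f$. Condition (2.9) says that $2x/r$ is such a subgradient, and Euler's identity then gives $\langle f,x\rangle=r$. $\square$

Next we compute the effect of one more coordinate $k\notin J$. Let $g\in E_J$ norm $y\in E_J$, with $\|\hat g\|_q<\delta$ and $\rho=n(y)>0$. If $k$ is a leader, set, for $\theta\ge0$,

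$$g^\theta=g+\theta e_k,\qquad\zeta(\theta)=\rho w_k\theta.\tag{2.10}$$

If $k$ follows $j\in J$ and $g_j\ne0$, set, for $0\le\theta<|g_j|$,

$$g^\theta=g+\theta\big(\beta_ke_k-\operatorname{sgn}(g_j)e_j\big),\qquad\zeta(\theta)=(|y_j|+\rho w_k\theta)/\beta_k.\tag{2.11}$$

**LEMMA 2.4.** *If $|\zeta|\le\zeta(0)$, then $g$ norms $y+\zeta e_k$. If $\|\widehat{g^\theta}\|_q<\delta$ and $s=(1+w_k\theta^2)^{1/2}$, then $g^\theta/s$ norms $y+\zeta(\theta)e_k$, and*

$$n(y+\zeta(\theta)e_k)=\rho s.\tag{2.12}$$

**PROOF.** Passing from $g$ to $g^\theta$ changes no $\sigma_l$, no $m_l$ and no sign with index $l\in J$. Hence $\Phi(g^\theta)=s^2$, and $z_l(g^\theta)=z_l(g)$ for those indices. Moreover $\rho z_k(g^\theta)=\zeta(\theta)$. For a follower this uses $|y_j|=\rho w_j\sigma_j(g)$, which is part of (2.9). Both assertions now follow from Lemma 2.3, with $r=\rho$ and $r=\rho s$ respectively. $\square$

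**DEFINITION 2.5.** For $0<B\le\epsilon$, let $A(J,B)$ be the set of $f\in E_J$ such that

$$\sigma_j(f)<\epsilon\ \text{ for every leader } j,\qquad\sum_{\text{leaders}}|f_j|<\epsilon,\tag{2.13}$$

$$\sum_{\text{followers }k\in J}w_{j(k)}^{1/2}\Big[\eta_k+\eta_k\big(m_k(f)/\eta_k\big)^q-2m_k(f)\Big]<B.\tag{2.14}$$

This set is open and invariant under changes of sign. The bracket in (2.14) vanishes when $m_k(f)=\eta_k$, so a complete instalment costs nothing.

**LEMMA 2.6.** *If $f\in A(J,B)$, then $\|\hat f\|_q<\delta$. If in addition $f$ norms a nonzero $x\in E_J$, then $\|\hat x\|_p\le\delta|x_0|$, and no other functional norms $x$.*

**PROOF.** By (2.13) and (2.14),

$$\sum_{\text{followers }k\in J} w_{j(k)}^{1/2}\big[\eta_k+\eta_k(m_k/\eta_k)^q\big]<B+2\sum_jw_j^{1/2}\sigma_j\le2\epsilon.\tag{2.15}$$

For a follower $k$ of $j$ we have

$$|f_k|^q=w_j^{q/2}\eta_k(m_k/\eta_k)^q,\qquad z_k^p\le(2w_j\sigma_j/\beta_k)^p\le w_j^{p/2}\eta_k.$$

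The leaders contribute at most $\epsilon$ to each of $\sum|f_l|^q$ and $\sum z_l^p$. So both sums, taken over $J\setminus\{0\}$, are at most $3\epsilon$. This gives $\|\hat f\|_q<\delta$.

If $f$ norms $x$, then $\Phi(f)=1$, whence $f_0^2\ge1-\sum w_l\ge1/4$. With $r=n(x)$, (2.9) yields $\|\hat x\|_p\le r(3\epsilon)^{1/p}\le\delta r/2\le\delta|x_0|$. In particular $x_0\neq0$, and Lemma 2.2 applies. $\square$

A *piece* on $J$ is a function

$$\varphi(v)=n(P_Jv-b)+c,\qquad b\in E_J,\quad0\le c<1/2.\tag{2.16}$$

A *slope* of $\varphi$ at $v$ is an element of $E_J$ norming $P_Jv-b$. The next lemma adds one piece and controls its slopes wherever it takes over.

**LEMMA 2.7.** *Let $F$ be the minimum of finitely many pieces involving only indices less than $k$. Suppose $1<F(u)\le|u_0|$, and put $M=4|u_0|^{1/2}$. Let $\varphi$ be one of the pieces, on $J$, with $\varphi(u)=F(u)$ and with a slope $f\in A(J,B)$ at $u$.*

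*Fix $\eta>0$. Declare $k$ either a leader, or a follower of a leader $j\in J$, with $\eta_k=\eta$ and $M\eta<|f_j|$. Put $\tilde J=J\cup\{k\}$, and assume*

$$f^\theta\in A(\tilde J,B)\quad\text{for }0\le\theta\le M\eta.\tag{2.17}$$

*Then for every sufficiently small $w=w_k$ there is a piece $\tilde\varphi$ on $\tilde J$ such that $\tilde F=\min(F,\tilde\varphi)$ satisfies:*

(2.18) $F-|u_0|w\eta^2\le\tilde F\le F$;

(2.19) $\tilde F(u)=\tilde\varphi(u)>1$, *and $\tilde\varphi$ has slope $f^\eta/(1+w\eta^2)^{1/2}$ at $u$;*

(2.20) *wherever $1<\tilde F(v)<F(v)$, the piece $\tilde\varphi$ has a slope in $A(\tilde J,B)$.*

*If $k$ is a leader, there is also $t$ with $0<t\le|u_0|w\eta$ such that $\tilde u=u-te_k$ satisfies*

$$\tilde F(\tilde u+te_k)+\tilde F(\tilde u-te_k)-2\tilde F(\tilde u)\ge\tfrac23\eta t.\tag{2.21}$$

**PROOF.** Observe that $f^\theta$, $A(\tilde J,B)$ and $n|_{E_J}$ do not depend on $w$. Write $\varphi$ as in (2.16), and put $x=P_Ju-b$ and $r=n(x)$, so that $1/2<r\le|u_0|$. Fix $0<\lambda<1$ with $c+\lambda r<1/2$. Put $\mu=rw\eta^2$, and let $t$ be the number $\zeta(\eta)$ computed for $y=(1-\lambda)x$ and $g=f$. For small $w$,

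$$\tilde\varphi(v)=n\big(P_Jv-b-\lambda x+(v_k-u_k+t)e_k\big)+c+\lambda r-\mu\tag{2.22}$$

is a piece. Given $v$, put $y=P_Jv-b-\lambda x$ and $\zeta=v_k-u_k+t$. Then

$$\tilde\varphi(v)-\varphi(v)+\mu=\big[n(y+\zeta e_k)-n(y)\big]+\big[n(y)+\lambda r-n(y+\lambda x)\big].\tag{2.23}$$

Both brackets are nonnegative, which proves (2.18).

At $v=u$ the second bracket vanishes. By Lemma 2.4, the first equals $(1-\lambda)r[(1+w\eta^2)^{1/2}-1]$, which is at most $\mu/2$. So $F(u)-\mu\le\tilde\varphi(u)<F(u)$. The same lemma gives the slope, and (2.19) follows.

Suppose $k$ is a leader. Then $t=(1-\lambda)rw\eta$, and the three points in (2.21) correspond to $\zeta=t,-t,0$. As $F$ does not depend on $v_k$, we have $\tilde F=\tilde\varphi$ at all three. Now (2.21) follows from (2.12) and

$$(1+a)^{1/2}-1\ge a/3\qquad(0\le a\le3).\tag{2.24}$$

It remains to prove (2.20). For such a point $v$, both brackets in (2.23) are less than $\mu$. In particular $\rho=n(y)>1/2-\mu>1/4$. Let $g\in E_J$ norm $y$. We claim that $g\to f$ as $w\to0$, uniformly over these $v$.

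Let $h\in E_J$ norm $y+\lambda x$. The bound on the second bracket reads

$$[n(y)-\langle h,y\rangle]+\lambda[r-\langle h,x\rangle]<\mu.\tag{2.25}$$

Along any sequence of choices with $w\to0$, we may pass to a subsequence such that $y/\rho\to\bar y$, $h\to\bar h$ and $g\to\bar g$. By (2.25), $\bar h$ norms both $x$ and $\bar y$. Lemma 2.6 applied to $x$ gives $\bar h=f$. Applied to $\bar y$, which $\bar g$ norms, it gives $\bar g=f$. This proves the claim.

The segment in (2.17) is a compact subset of an open set. For small $w$, therefore, both $g^\theta$ and $g^\theta/(1+w\theta^2)^{1/2}$ are defined and belong to $A(\tilde J,B)$ for $0\le\theta\le M\eta$. By (2.12) and (2.24),

$$n(y+\zeta(M\eta)e_k)-n(y)\ge wM^2\eta^2/12>\mu.\tag{2.26}$$

Monotonicity of $n$ forces $|\zeta|<\zeta(M\eta)$. So either $|\zeta|\le\zeta(0)$, or $|\zeta|=\zeta(\theta)$ with $\theta<M\eta$. In both cases Lemma 2.4 provides a slope in $A(\tilde J,B)$, after a change of sign in coordinate $k$ if necessary. $\square$

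**PROOF OF PROPOSITION 2.1.** Call a finite minimum of pieces *$B$-controlled* if, at each point where it exceeds 1, it is attained by a piece having a slope in the corresponding $A(J,B)$. By (2.20), Lemma 2.7 preserves this property.

Fix a dense sequence $(u^i)_{i\ge1}$ in $E$ and numbers $0<B_0<B_1<\dots<\epsilon$. The piece $F_0(v)=|v_0|$, on $J=\{0\}$, is $B_0$-controlled. From a $B_{i-1}$-controlled $F_{i-1}$ we construct a $B_i$-controlled $F_i\le F_{i-1}$.

Put $u=u^i$. If $F_{i-1}(u)\le1$, take $F_i=F_{i-1}$. Otherwise choose a piece attaining the minimum at $u$, with slope $f\in A(J,B_{i-1})$. Let $\ell$ be the cardinality of this $J$, let $M=4|u_0|^{1/2}$, and choose $\eta>0$ with

$$M\eta<\epsilon/(2\ell),\qquad\eta(1+M^q)<B_i-B_{i-1}.\tag{2.27}$$

*Adding followers.* Suppose $\sum_{\text{leaders}}|f_j|\ge\epsilon/2$. Select a leader with $|f_j|\ge\epsilon/(2\ell)$, and make the first unused index $k$ its follower, with $\eta_k=\eta$.

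For $0\le\theta\le M\eta$, the functional $f^\theta$ satisfies (2.13). The old terms in (2.14) are unchanged. The new term is at most $\eta(1+M^q)$, and it vanishes for $\theta=\eta$. Hence

$$f^\theta\in A(\tilde J,B_i)\quad(0\le\theta\le M\eta),\qquad f^\eta\in A(\tilde J,B_{i-1}).\tag{2.28}$$

Apply Lemma 2.7 with $B=B_i$. The new minimum is $B_i$-controlled. If $w_k$ is small, the new slope *at $u$* still belongs to $A(\tilde J,B_{i-1})$, and its sum over the leaders has dropped by at least $\eta$. We repeat with this piece and slope, keeping $\eta$ and $\ell$. No leaders are added meanwhile, so after finitely many repetitions $\sum_{\text{leaders}}|f_j|<\epsilon/2$.

*Adding a leader.* Make the next index a leader, and apply Lemma 2.7 with $\eta^i=\epsilon/(2M)$ in place of $\eta$. Condition (2.17) holds because $M\eta^i=\epsilon/2$. This defines $F_i$, together with a point $\tilde u^i$ and a number $t_i$ satisfying (2.21).

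The weights may be taken as small as we please. We arrange that $t_i<1/i$. We also arrange that the decrease (2.18) caused by index $k$ is at most $2^{-k}\delta$, and at most $2^{-k}\eta^it_i/24$ for each leader step $i$ already performed. Infinitely many stages are nontrivial, since infinitely many $u^i$ have $|u_0^i|>1+\delta$. Thus every index receives its data, and $n$ is defined.

The $F_i$ decrease uniformly to a function $F$. Every piece is 1-lipschitzian for $n$, so (2.2) holds.

Let $F(u)>1$. Inequality $\le$ in (2.3) follows from (2.2). For the converse, take a piece attaining $F_i(u)$ with a slope in $A(J,B_i)$. By Lemma 2.6, $x=P_Ju-b$ satisfies $\|\hat x\|_p\le\delta|x_0|$. Since $n(x)>F_i(u)-1$, there is $\tau\in(0,1)$ with $n(\tau x)=F_i(u)-1$. The piece takes the value 1 at $u-\tau x$, so $F(u-\tau x)\le1$. Letting $i\to\infty$ gives (2.3).

Finally, let $G_m$ be the set of $u\in\{F>1\}$ for which some $v$ with $0<\|v\|_p<1/m$ satisfies

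$$F(u+v)+F(u-v)-2F(u)>\frac{\epsilon}{16|u_0|^{1/2}}\|v\|_p.\tag{2.29}$$

This set is open. After stage $i$, the left-hand side of (2.21) loses at most $\eta^it_i/12$, so it stays above $\eta^it_i/2$. That is inequality (2.29) at $\tilde u^i$. Since $\|\tilde u^i-u^i\|_p<1/i$, each $G_m$ is dense in $\{F>1\}$. The function $F$ is bent on $\bigcap_m G_m$, which proves (2.4). $\square$

**3. Application to nearest point problems.** We use the following consequence of the open mapping theorem. If $Q$ is a continuous linear surjection between Banach spaces and $F$ is generically bent on an open set $\Omega$, then $F\circ Q$ is generically bent on $Q^{-1}(\Omega)$.

EXAMPLE 1. *Perturbations of a smooth norm.*

**PROOF OF THEOREM 1.4.** Choose $e\in V$ and $e^*\in V^*$ with $\|e\|=\|e^*\|_*=\langle e^*,e\rangle=1$. A surjection onto $l^p$ maps $\ker e^*$ onto a closed subspace of codimension at most one, which is again isomorphic to $l^p$. So there is an operator $T:V\to l^p$ with $\|T\|\le1$, $Te=0$ and $T(\ker e^*)=l^p$. Choose $K$ such that each $a\in l^p$ has a preimage in $\ker e^*$ of norm at most $K\|a\|_p$.

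Put $Q=(e^*,T):V\to E$, and apply Proposition 2.1 with $\delta=\alpha/(4+4K)$. Rounding the corners of the square gives a norm $\Lambda$ on $\mathbb R^2$, invariant under changes of sign and $C^1$ off the origin, such that for $a,b\ge0$

$$\max(a,b)\le\Lambda(a,b)\le\max(a,b)/(1-\alpha/2),\tag{3.1}$$

with equality on the left whenever $\min(a,b)\le(1-\alpha/2)\max(a,b)$. Define

$$N(v)=\Lambda\big(n(Qv),(1-\alpha)\|v\|\big).\tag{3.2}$$

Since $n(Qv)\le|\langle e^*,v\rangle|+\delta\|v\|$, this norm satisfies (1.3). For the same reason it equals $(1-\alpha)\|v\|$ on the open set where $|\langle e^*,v\rangle|<(1-2\alpha)\|v\|$. At all other nonzero points $\langle e^*,v\rangle\ne0$, so (2.1) shows that $N$ is smooth.

If $\|\hat x\|_p\le\delta|x_0|$, then $x=Qv$ for some $v$ with $\|v\|\le(1+K\delta)|x_0|$. For this $v$ we have $(1-\alpha)\|v\|\le(1-\alpha/2)n(x)$, and hence $N(v)=n(x)$. On the other hand, $N\ge n\circ Q$ everywhere.

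Let $X=\{v\mid F(Qv)\le1\}$, a closed set containing $0$ but not $3e$. By (2.2), (2.3) and the preceding paragraph, the $N$-distance from $v\notin X$ to $X$ is $F(Qv)-1$. Now apply (2.4). $\square$

EXAMPLE 2. *A Fréchet-differentiable norm.* We lift the preceding example through a quotient map. Recall that a space with separable dual has equivalent norms, arbitrarily close to the given one, whose dual norms are locally uniformly convex. Recall also that local uniform convexity survives adding the square of a continuous seminorm to the square of the norm [6, Chapter II].

**LEMMA 3.1.** *Let $Y$ be separable, reflexive and smooth. Then $V=Y\oplus c_0(Y)$ has an equivalent Fréchet-differentiable norm with strictly convex dual, for which the projection $Q:V\to Y$ maps the open unit ball onto the open unit ball.*

**PROOF.** On $V^*=Y^*\oplus l^1(Y^*)$, choose a locally uniformly convex dual norm $L$ with

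$$\tfrac12\|f\|+4\|g\|_1\le L(f,g)\le\|f\|+8\|g\|_1.\tag{3.3}$$

Put $|g|=L(0,g)/32$, so that $|g|\le\|g\|_1/4$. For $i\ge1$ set

$$\nu_i(f,g)^2=\Big(1-\frac1i\Big)\Big\|f+\sum_{k\le i}g_k\Big\|^2+|g|^2+\frac1iL(f,g)^2.\tag{3.4}$$

These are locally uniformly convex dual norms. They converge pointwise to

$$\nu_\infty(f,g)=\Big(\Big\|f+\sum_k g_k\Big\|^2+|g|^2\Big)^{1/2},$$

which is strictly convex because $Y^*$ is. Give $V$ the equivalent norm whose dual is $\nu=\sup_i\nu_i$.

We have $\nu(f,0)=\|f\|$, which is the assertion about $Q$. At each point, $\nu$ coincides with some $\nu_i$, $1\le i\le\infty$. Applying this at the midpoint of a segment shows that $\nu$ is strictly convex.

Suppose the norm is not Fréchet-differentiable at a unit vector $v=(y,z)$. By Šmulyan's criterion, the dual ball contains $a$ and a sequence $a_m$, bounded away from $a$, with $\langle a_m,v\rangle\to\langle a,v\rangle=1$. Put $b_m=(a+a_m)/2$. Local uniform convexity gives $\limsup_m\nu_i(b_m)<1$ for each finite $i$.

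Fix $c\in V^*$ and an integer $I$. For some $t>0$ and all large $m$, we have $\nu(b_m+tc)\le1+t\sup_{i>I}\nu_i(c)$. Evaluate at $v$, and let first $m$ and then $I$ tend to infinity. We obtain

$$\langle c,v\rangle\le\nu_\infty(c)\qquad\forall c\in V^*.\tag{3.5}$$

Take $c=(f,g)$, where $g$ has the single nonzero entry $g_k=-f$, and let $k\to\infty$. This gives $\|y\|\le1/4$. Taking $c=(0,g)$ gives $\|z\|_\infty\le2$. By (3.3), $\langle a,v\rangle\le L(a)/2\le\nu_1(a)/2\le1/2$, a contradiction. $\square$

**PROOF OF THEOREM 1.5.** Let $Y$ be $l^2$ with the norm and the set $X$ of Theorem 1.4. The space $V$ of Lemma 3.1 is isomorphic to $c_0(l^2)$, and $d_{Q^{-1}(X)}=d_X\circ Q$. $\square$

The next result shows that the two examples cannot be merged into a reflexive one with Fréchet-differentiable norm. A norm is *Kadec* if weak and norm convergence of sequences agree on its unit sphere.

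**PROPOSITION 3.2.** *A smooth norm on a reflexive space has property* (D) *if it is either Kadec or Fréchet-differentiable.*

**PROOF.** Write $d=d_X$. For an open ball $W\subset V\setminus X$, let $K(W)$ be the set of Fréchet-derivatives of $d$ at points of $W$. Preiss's theorem for lipschitzian functions on Asplund spaces [13, Theorem 2.5] states that $K(W)\neq\emptyset$ and

$$d(b)-d(a)\le\sup_{f\in K(W)}\langle f,b-a\rangle\qquad(a,b\in W).\tag{3.6}$$

If $K(W)$ has diameter at most $\epsilon$, then $d$ and $-d$ are therefore locally $\epsilon$-supported throughout $W$. A point where this holds for every $\epsilon$ is a point of Fréchet-differentiability [7, Theorem 1.3]. By Baire's theorem, it suffices to find such a ball inside any given ball $W$, for each $\epsilon>0$.

Suppose $f=d'(u)$ exists and $(y_m)$ is a minimizing sequence at $u$. In the inequality $d(u-t(u-y_m))\le(1-t)\|u-y_m\|$, let $m\to\infty$ and then $t\to0$. It follows that $\langle f,u-y_m\rangle\to d(u)$. So for each $\theta>0$ there is $\gamma>0$ such that

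$$\|v-u\|<\gamma,\quad y\in X,\quad\|v-y\|<d(v)+\gamma\ \Longrightarrow\ \langle f,v-y\rangle>(1-\theta)\|v-y\|.\tag{3.7}$$

*The Kadec case.* Let $v_m\to u$ be points of differentiability, and $f=d'(u)$. Applying (3.7) at $v_m$ and at $u$, we find unit vectors $x_m$ with $\langle d'(v_m),x_m\rangle\to1$ and $\langle f,x_m\rangle\to1$. Any weak subsequential limit $x$ has $\langle f,x\rangle=1$, so it is a norm limit. Smoothness at $x$ shows that $d'(v_m)\to f$ weakly. Thus $d'$ is norm-to-weak continuous on its domain. By reflexivity, $K(W)$ has a nonempty relatively weakly open subset of diameter at most $\epsilon$. Its preimage yields the required ball.

*The Fréchet case.* Suppose no suitable ball exists. Choose successively balls $W_i\subset W$ and points $u_i\in W_i$ such that $f_i=d'(u_i)$ satisfies $\|f_i-f_{i-1}\|_*>\epsilon/2$. Take $W_{i+1}$ of radius less than $1/i$, with closure inside both $W_i$ and the neighbourhood of $u_i$ given by (3.7) for $\theta=1/i$.

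Let $u\in\bigcap W_i$, and let $(y_m)$ be minimizing at $u$. A weak cluster point $x$ of $(u-y_m)/\|u-y_m\|$ satisfies $\|x\|\le1$ and $\langle f_i,x\rangle\ge1-1/i$ for all $i$. By Šmulyan's criterion $(f_i)$ converges in norm, a contradiction. $\square$

Smoothness is thus insufficient for differentiability alone, but becomes sufficient once nearest points are required as well.

**COROLLARY 3.3.** *The following are equivalent:*

(3.8) *for every nonempty closed bounded $X$, generically on $V$, the distance $d_X$ is Fréchet-differentiable and attained at exactly one point;*

(3.9) *$V$ is reflexive, and its norm is strictly convex, Kadec and smooth.*

**PROOF.** Assume (3.9), and apply Proposition 3.2. At a point of differentiability $u\notin X$, (3.7) forces the directions of all minimizing sequences to converge to the unique unit vector where $d_X'(u)$ equals 1. The interior of $X$ poses no problem, and its boundary is nowhere dense.

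Assume (3.8). If $V$ were not reflexive and Kadec, Konyagin's theorem [10] would give a closed set and a nonempty open set of points having no nearest point in it. If the sphere contained a segment, there would be a closed hyperplane in which every outside point has several nearest points. Both examples can be truncated to bounded ones. Smoothness follows from Proposition 1.2. $\square$

**REMARK 3.4.** Ekeland and Lebourg treat increasing and decreasing functions of the norm together [7, Theorem 3.11]. For the norm $N$ on $l^2$ built in Example 1, the two cases separate. Let $s\ge1$. The value $\inf_{x\in X}[g(x)-N(u-x)^s]$ is concave and continuous when $X$ is bounded and $g$ is real-valued and bounded below. It is therefore generically Fréchet-differentiable [7, Theorem 2.6]. For a suitable closed bounded $X$, however, $\inf_{x\in X}N(u-x)^s$ is generically not Fréchet-differentiable on a nonempty open set.

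Earlier work on (D) can be sorted by what is assumed of the norm. Fitzpatrick's results [8], with Lau's generic existence theorem [11], cover spaces where both the norm and the dual norm are Fréchet-differentiable. Zajíček [15] extended the Ekeland–Lebourg theorem on pointwise infima and applied it to distance functions. For uniformly Gâteaux-differentiable norms on Asplund spaces, see [3], [1] and Borwein–Moors [5]. Theorem 1.4 shows that the word "uniformly" cannot be deleted from that result, even for a norm arbitrarily close to a Hilbert norm.

Lipschitzian functions that are not generically differentiable are classical, and Preiss [12] found everywhere Gâteaux-differentiable ones that are not generically Fréchet-differentiable. Producing bad distance functions from a corner of the ball, as in Proposition 1.2, is an old device; compare [14]. To our knowledge, Theorems 1.4 and 1.5 are the first counterexamples to (D) in Asplund spaces with strictly convex dual norm.

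Lemma 3.1 develops Klee's idea [9] that smoothness can be lost in a quotient of a nonreflexive space. Implication (3.7) is standard; see [8], [11], [2] and the survey [4]. Proposition 3.2 and Corollary 3.3 combine it with known theorems, and are included to delimit the examples. We do not know whether every infinite-dimensional reflexive space has a smooth norm failing (D).
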